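# Rank-based variable selection with nearly linear sparsity for fixed designs and symmetric errors

Claude

*Autonomous unpublished manuscript*

We study penalized rank regression when the number $d$ of predictors and the number $s$ of important predictors grow with the sample size $n$. The design is deterministic. We assume that the largest leverage $h$ of the true model satisfies $h\log n\to0$, and that no vanishing fraction of the observations dominates a contrast in the true model enlarged by one predictor. The scores are smooth, strictly increasing and antisymmetric, as Wilcoxon scores are. For a class of symmetric errors that includes the normal, Laplace, $t$ and Cauchy laws, a local minimizer has the oracle property when $\log d=o(n)$ and the non-zero coefficients exceed a multiple of $(\log d)^{1/2}$ standard errors. These conditions allow $s=o(n/\log n)$. Without symmetry, the same conclusion holds for a Lipschitz density and score derivative if $sh\log^2n\to0$, and an example shows that this restriction is sharp up to the logarithmic factor. Under stronger design conditions, $O(\log s)$ convex programs compute the estimator.

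KEY WORDS: Fixed design; High dimension; Oracle property; R-estimate; Robust linear model.

AMS MATHEMATICS SUBJECT CLASSIFICATION CODES: 62J07; 62G30; 62G35.

## 1 Introduction

Penalized rank regression selects variables without moment assumptions on the errors. Suppose that

$$y_i=\beta_0'x_i+\varepsilon_i\quad(i=1,\dots,n),\tag{1}$$

where the errors are independent with distribution function $F$ and density $f$. The $n\times d$ design matrix $X$ is fixed, and its columns $X_j$ are centred with $\|X_j\|^2=n$. Johnson and Peng [1] proposed minimizing

$$Q_n(\beta)=D(y-X\beta)+n\sum_{j=1}^dp_\lambda(|\beta_j|),\qquad D(e)=\sum_{k=1}^n\phi\Big(\frac k{n+1}\Big)e_{(k)},\tag{2}$$

where $e_{(1)}\le\dots\le e_{(n)}$ and $D$ is Jaeckel's [2] dispersion with score function $\phi$. For fixed $d$, their Theorem 2.1 gives a local minimizer with the oracle property of Fan and Li [3]. Related fixed-dimensional results appear in [4, 5].

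Later work lets the dimension grow. For Wilcoxon scores and $d\gg n$, Wang et al. [6] recover the oracle estimator when $s$ is of smaller order than $n^{1/2}$ and the signals exceed $n^{-1/2}$ by a power of $n$. Zhou et al. [7] obtain oracle results for a smoothed Wilcoxon loss, and the distributed version in [8] assumes $s^2\log d=o(n)$. Tu et al. [9] treat unpenalized R-estimates with piecewise Lipschitz scores and prove asymptotic normality when $d^3\log^3n=o(n)$.

More is known about smooth, unpenalized M-estimators with fixed designs. Following Huber [10], Portnoy [11] and Mammen [12] reached dimensions near $n^{2/3}$. Lei et al. [13] proved coordinatewise normality in proportional dimension for strongly convex losses and light-tailed errors.

In this note we prove the oracle property of (2), with no smoothing, for $s$ as large as $o(n/\log n)$ and signals of order $(n^{-1}\log d)^{1/2}$. We need smooth antisymmetric scores, regular symmetric errors and two leverage-type conditions on the design. To our knowledge, earlier oracle results for (2) stop short of $s=n^{1/2}$. We also show that this barrier is real for skewed errors.

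The argument in [1] rests on uniform asymptotic linearity around $\beta_0$. Our main argument compares the fits at two error vectors instead. It depends on showing that the fitted residuals do not cluster, even on intervals shorter than $n^{-1/2}$. Gaussian concentration then places the linearization error near its median, which is zero by symmetry. Lipschitz images of normal variables and a reflection argument are also used in [13].

Section 2 states the main results, Section 3 treats computation, and Section 4 discusses their scope. Proofs are in the Appendices.

## 2 Main results

Let $S=\{j:\beta_{0j}\ne0\}$ and $s=|S|\ge1$, and suppose that $X_S$ has full column rank. Let $P$ be the projection onto its column space $V$, and put

$$h=\max_iP_{ii},\qquad\sigma_j^2=n\{(X_S'X_S)^{-1}\}_{jj}\quad(j\in S).$$

An *oracle estimator* is any minimizer of $D(y-X\beta)$ among vectors that vanish outside $S$. The quantities $X,\beta_0,d,s,\lambda$ may depend on $n$, while $f$ and $\phi$ are fixed. Because the columns are centred, we may take $\int_0^1\phi=0$. Define

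$$\psi=\phi\circ F,\qquad\kappa^2=\int_0^1\phi^2,\qquad\tau^{-1}=E\psi'(\varepsilon_1).$$

The penalty is $p_\lambda(t)=\lambda\int_0^tq(x/\lambda)\,dx$. Here $q$ is fixed, continuous and non-increasing, with $q(0)=1$ and $q=0$ on $[\gamma,\infty)$ for some $\gamma>0$. This covers scad [3], the minimax concave penalty [14] and, after rescaling $\lambda$, the hard penalty.

Let $\mathcal W_m$ be the set of vectors $X\delta$ for which $\delta$ has at most $m$ non-zero entries outside $S$. We call $\mathcal W_m$ *spread* if, for every sequence $k_n=o(n)$,

$$\sup\Big\{\sum_{i\in I}v_i^2:\ v\in\mathcal W_m,\ \|v\|=1,\ |I|\le k_n\Big\}\to0.\tag{3}$$

We use one of two conditions on the errors.

**(E1)** The density $f$ is symmetric about some point, and $\phi(1-u)=-\phi(u)$. There is a bounded positive function $g\ge f$ such that $\log g$ is Lipschitz and $f/g$ is uniformly continuous. With $G(x)=\int_0^xg$, the variable $G(\varepsilon_1)$ is distributed as a Lipschitz function of a standard normal variable.

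**(E2)** The functions $f$ and $\phi'$ are Hölder continuous of order $\alpha\in(0,1]$, and $s(h\log^2n)^\alpha\to0$.

THEOREM 2.1 *Assume that*

*(i) $\phi'$ is continuous and positive on $[0,1]$;*

*(ii) $h\log n\to0$, $\log d=o(n)$ and $\mathcal W_1$ is spread;*

*(iii) either (E1) or (E2) holds.*

*Then we have the following.*

*(a) Any oracle estimator satisfies $\|X(\hat\beta-\beta_0)\|=O_p(s^{1/2})$ and, for every sequence of non-zero $c_n\in\mathbb R^s$,*

$$\frac{c_n'(\hat\beta_S-\beta_{0S})}{\{c_n'(X_S'X_S)^{-1}c_n\}^{1/2}}\to_dN(0,\kappa^2\tau^2).$$

*(b) Suppose that $n^{1/2}\lambda\to\infty$ and, for a fixed $\vartheta>0$,*

$$\lambda\ge(1+\vartheta)\kappa\Big(\frac{2\log d}n\Big)^{1/2},\qquad|\beta_{0j}|\ge(\gamma+\tau\sigma_j)\lambda\quad(j\in S).$$

*With probability tending to one, every oracle estimator is a local minimizer of $Q_n$ and has the same signs as $\beta_0$.*

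*Remark 1.* If $\log f$ is Lipschitz, take $g=f$ in (E1), so that $G(\varepsilon_1)$ is uniform. This covers the Laplace, logistic and all $t$ laws, as well as the normal–Cauchy mixtures simulated in [1]. For normal errors, take $g$ constant.

*Remark 2.* Condition (3) holds if $\sum_iv_i^4\le C\|v\|^4/n$ on $\mathcal W_m$. It also holds for typical random designs. Suppose that, before standardization, the rows are i.i.d., independent of the errors, and their standardized linear combinations are uniformly sub-Gaussian. Singular value bounds [15, Theorem 4.6.1] and a union bound give $h=O_p\{(s+\log n)/n\}$, and bound (3) by

$$O_p[\{s+m\log(2d)+k_n\log(en/k_n)\}/n].$$

Thus (ii) holds in probability when $s\log n+\log d=o(n)$. The growth condition in (E2) with $\alpha=1$ holds when $s\log n=o(n^{1/2})$.

*Remark 3.* The lower bound on $\lambda$ does not involve $f$. When $d\to\infty$ and the $\sigma_j$ are bounded, the required signal has order $(n^{-1}\log d)^{1/2}$. This order is necessary for any method under normal errors and a standard Gaussian design with $s\le d/2$ [16].

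Skewed errors are known to bias M-estimators with many parameters [10, 12]. The next theorem exhibits this effect for ranks when $sh$ is bounded. It shows that symmetry cannot be deleted from (E1), and that (E2) with $\alpha=1$ is sharp up to the factor $\log^2n$.

THEOREM 2.2 *Let $\phi(u)=u-1/2$, $F(x)=\exp(-e^{-x})$ and $0<c<1/4$. For large even $n$ there are designs with $d=s=\lfloor cn^{1/2}\rfloor$, $X'X=nI$ and $h\le4s/n$ such that (i), (ii) and all of (E1) except the symmetry of $f$ hold, but*

$$n^{1/2}(\hat\beta_1-\beta_{01})\to_dN(2c/9,\ 4/3).$$

## 3 Implementation

To find the local minimizer of Theorem 2.1 we use the local linear approximation of Zou and Li [17]. Start from $\beta^{[0]}=0$ and choose any

$$\beta^{[k+1]}\in\arg\min_\beta\Big\{D(y-X\beta)+n\sum_j\lambda_j^{[k]}|\beta_j|\Big\},\qquad\lambda_j^{[k]}=\lambda q(|\beta_j^{[k]}|/\lambda).\tag{4}$$

Each step is convex, and is a linear program for Wilcoxon scores.

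THEOREM 3.1 *Assume (i)–(iii). Let $m/s\to\infty$ and $m\log(nd)=o(n)$. Suppose that $\mathcal W_m$ is spread and that, for a fixed $c_*>0$, $\|X\delta\|^2\ge c_*n\|\delta\|^2$ whenever $\delta$ has at most $m$ non-zero entries. There is a constant $C_0$ such that, if*

$$n^{1/2}\lambda\to\infty,\qquad s\lambda^2\to0,\qquad\lambda\ge C_0(n^{-1}\log d)^{1/2},\qquad\min_{j\in S}|\beta_{0j}|\ge C_0\lambda,$$

*then, with probability tending to one, $\beta^{[k]}$ is an oracle estimator for all $k\ge C_0+\log_2s$.*

The contraction argument in the proof follows Zhang [18]; see also [19]. The new inputs are the bounds for the rank loss in Appendix A.

## 4 Remarks

Under the conditions of Theorem 2.1, symmetric errors allow the classical normal approximation and exact selection far beyond $s=n^{1/2}$. The proof uses symmetry only to show that certain statistics have median zero. Suppose instead that a permutation of the rows sends each $x_i$ to $-x_i$, as in a fold-over design. Permuting the errors then changes the signs of those statistics, so both symmetry requirements in (E1) can be dropped.

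Our assumptions do not contain all those of [1]. Sign scores and normal scores are excluded by (i), and the design conditions are somewhat stronger when $d$ is fixed. We make no claim about global minimizers of $Q_n$. The constant $C_0$ in Theorem 3.1 depends on $f$.

## Appendix A: Proof of Theorem 2.1

Throughout, $n$ is large, $C$ and $c$ are positive constants, and $o(1)$ denotes a deterministic null sequence. Write $\mathcal W=\mathcal W_m$, where $m=1$ here and $m$ is as in Theorem 3.1 in Appendix C. Under (iii), $f$ is bounded and continuous. Also $h\ge s/n$, and $\|w\|_\infty\le h^{1/2}\|w\|$ for $w\in V$.

Besides symmetrization, Sauer's lemma and the usual scalar inequalities [20], we use three standard facts.

* **(I1)** Gaussian isoperimetry [20]. If $Z$ is standard normal in $\mathbb R^n$ and $\Pr(Z\in A)\ge1/3$, then $\Pr\{\operatorname{dist}(Z,A)\ge1+x\}\le e^{-x^2/2}$ for $x\ge0$.
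* **(I2)** Talagrand's inequality [21]. Let $Y_1,\dots,Y_n$ be independent and centred in a separable Hilbert space, with $\|Y_i\|\le1$. Put $\sigma^2=\sup_{\|\chi\|\le1}\sum_iE\langle\chi,Y_i\rangle^2$. Then $\|\sum_iY_i\|\le C(n^{1/2}+\sigma x^{1/2}+x)$ with probability at least $1-e^{-x}$.
* **(I3)** The matrix Bernstein inequality [22]. If the $\xi_i$ are independent, centred and uniformly bounded, and $h\log n\to0$, then $\|P\operatorname{diag}(\xi)P\|=O_p\{(h\log n)^{1/2}\}$.

A permutation $R$ is a *ranking* of $e$ if $e_i<e_j$ implies $R_i<R_j$. For $b\in\mathbb R^n$ write $b_R=(b_{R_i})_i$ and $\mathrm{TV}(b)=\sum_k|b_{k+1}-b_k|$. With $a_k=\phi\{k/(n+1)\}$, the subdifferential $\partial D(e)$ is the convex hull of the vectors $a_R$ over the rankings of $e$. Scalar functions act on vectors coordinatewise.

Put $r=(h\log n)^{1/4}$ and $\mathcal K=\{u\in V:\|u\|_\infty\le r\}$. Let $\hat u$ be the minimizer of $D(\varepsilon-u)$ over $\mathcal K$ with the smallest norm, and let $\hat e=\varepsilon-\hat u$. Let $\hat z$ be the element of $\partial D(\hat e)$ of smallest norm that satisfies the optimality condition

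$$\langle\hat z,u-\hat u\rangle\le0\qquad(u\in\mathcal K).\tag{A1}$$

Define

$$T(v)=\langle v,\hat z-\psi(\varepsilon)+\tau^{-1}\hat u\rangle,\qquad\zeta_k=a_k-\psi(\hat e_{(k)}),\qquad\Xi=\operatorname{diag}\{\psi'(\varepsilon_i)-\tau^{-1}\}.$$

Note that $\mathrm{TV}(\zeta)\le C$. Our main task is to prove that, for any deterministic finite sets $\mathcal N$ of unit vectors in $\mathcal W$,

$$\|\hat u\|_\infty=o_p(r),\qquad\max_{v\in\mathcal N}|T(v)|=o_p[\{\log(2|\mathcal N|)\}^{1/2}].\tag{A2}$$

### A.1 Uniform properties of the residuals

Let $\theta=h^{-1/8}/n$, so that $n^{1/2}\theta\le n^{-3/8}$. The *cells* $\Gamma_1,\dots,\Gamma_M$ are the intervals $[k\theta,(k+1)\theta)$, $k\in\mathbb Z$, contained in $[-h^{-1/16},h^{-1/16}]$, listed from left to right. Thus $M\le2nh^{1/16}$. Put $\mu_l=\Pr(\varepsilon_1\in\Gamma_l)$ and define $\eta>0$ by

$$\eta^2=\Big\{\frac{M+(s+m)\log n+m\log d}n\Big\}^{1/2}+\sup_{|y|\le r}\int|f(x+y)-f(x)|\,dx+1-\sum_l\mu_l.$$

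Then $n^{-1/4}\le\eta\to0$. Let $\mathcal A$ be the family of sets $\{i:v_i>t\}$ with $v\in\mathcal W$ and $t\in\mathbb R$.

LEMMA A.1 *On an event $\Omega_1$ of probability tending to one, for all $u\in\mathcal K$ and $A,A'\in\mathcal A$,*

$$\sum_l\big|\#\{i\in A:\varepsilon_i-u_i\in\Gamma_l\}-|A|\mu_l\big|\le\eta n,\qquad\Big|\sum_{i\in A\cap A'}\Xi_{ii}\Big|\le\eta n.\tag{A3}$$

*Proof.* Sauer's lemma gives $|\mathcal A|\le d^m(n+1)^{s+m+1}$. First centre each count at its expectation, and write the sum of absolute values as a maximum over $2^M$ choices of signs. Given $\varepsilon$, cell membership is determined by $n(M+1)$ affine inequalities in $u\in V$, so at most $\exp(Cs\log n)$ patterns occur. Symmetrization and the maximal inequality for finite classes bound the expected supremum by

$$C\{n(M+s\log n+\log|\mathcal A|)\}^{1/2}\le C\eta^2n.$$

Replacing the expectations by $|A|\mu_l$ costs at most $\eta^2n$. By Hoeffding's inequality, the second quantity in (A3) also has expected maximum at most $C\eta^2n$. Markov's inequality finishes the proof. ∎

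For $e=\varepsilon-u$, let $N_l$ be the number of residuals in $\Gamma_l$. Call $\Gamma_l$ *light* if $N_l\le2n\mu_l$. Such a cell contains at most $Cn\theta$ residuals. By (A3) with $A=\{1,\dots,n\}$, at most $2\eta n$ residuals lie in the other cells, and at most $2\eta n$ lie outside all cells.

LEMMA A.2 *On $\Omega_1$, uniformly over unit $v\in\mathcal W$, $u\in\mathcal K$, rankings $R$ of $\varepsilon-u$, $b\in\mathbb R^n$ and $w\in V$,*

$$|\langle v,b_R\rangle|\le o(1)\{\|b\|+\mathrm{TV}(b)\},\qquad|\langle v,\Xi w\rangle|\le o(1)\|w\|.$$

*If $\|v\|_\infty=n^{-1/2}$, the first $o(1)$ can be taken as $C(\eta^{1/2}+n^{1/2}\theta)$.*

*Proof.* Let $H=\eta^{-1/4}\le n^{1/16}$, and obtain $\bar v$ by clipping the entries of $v$ at $\pm Hn^{-1/2}$. At most $n/H^2$ entries change, so (3) gives $\|v-\bar v\|\le\omega$ for some $\omega=o(1)$. Since $\sum_iv_i=0$, we have $|\sum_i\bar v_i|\le\omega n^{1/2}/H$. Moreover,

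$$\bar v_i=\int_0^{H/\sqrt n}\{1(v_i>t)-1(-v_i>t)\}\,dt.\tag{A4}$$

Let $U_l$ be the sum of the $\bar v_i$ over the residuals in $\Gamma_l$. By (A3) and (A4), $\sum_l|U_l|\le(2H\eta+\omega/H)n^{1/2}$. As $|U_l|\le N_lHn^{-1/2}$,

$$\sum_{l:N_l>0}U_l^2/N_l\le2H^2\eta+\omega.$$

Residuals outside light cells contribute at most $2H\eta^{1/2}\|b\|$ to $\langle\bar v,b_R\rangle$. The ranks within a cell are consecutive. Hence replacing $b_R$ by its mean within each light cell costs at most $CHn^{1/2}\theta\,\mathrm{TV}(b)$. By the Cauchy–Schwarz inequality, these means contribute at most $(2H^2\eta+\omega)^{1/2}\|b\|$. This proves the first bound. For its explicit form, take $H=1$ and $\omega=0$.

For the second bound take $\|w\|=1$. Clipping both vectors costs $C\omega$, and (A3) and (A4) give $|\langle\bar v,\Xi\bar w\rangle|\le4H^2\eta$. ∎

Put $\rho_0=h^{-1/4}n^{-1/2}$, and note that $\rho_0\le n^{-1/4}$.

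LEMMA A.3 *There is $c_0>0$ such that the following holds on $\Omega_1$. Let $e=\varepsilon-u$ with $u\in\mathcal K$, and let $w\in\mathbb R^n$ satisfy $\|w\|\ge\rho_0$ and $\operatorname{dist}(w,\mathcal W)\le c_0\|w\|$. For all $z\in\partial D(e)$ and $z^*\in\partial D(e+w)$,*

$$\langle z^*-z,w\rangle\ge c_0\|w\|\min(\|w\|,n^{1/2}).$$

*Proof.* By convexity along the ray through $w$, we may assume that $\delta=n^{-1/2}\|w\|\le1$. Take $c_0\le1/2$ and $v\in\mathcal W$ with $\|v-w\|\le c_0\|w\|$.

By (3), there is $c>0$ such that the $\lceil cn\rceil$ largest entries of $v$ in absolute value carry at most half of $\|v\|^2$. The other entries are bounded by $\|v\|(cn)^{-1/2}$, so $\|v\|_1\ge(cn)^{1/2}\|v\|/2$. The positive and negative parts of $v$ have equal sums. By the Cauchy–Schwarz inequality, both sets

$$A_\pm=\{i:\pm v_i>2c_1\delta\}\in\mathcal A$$

therefore have at least $c_1n$ elements, for a small $c_1>0$ not depending on $c_0$. Discard the indices with $|v_i-w_i|>c_1\delta$. There are at most $c_0^2n/c_1^2$ of them.

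Fix a bounded interval $J_0$ on which $f\ge f_0>0$, and take $c_1\le|J_0|/8$. Since $\delta/\theta\ge h^{-1/8}$, we can merge cells into consecutive bins of a common length between $c_1\delta/2$ and $c_1\delta$. Retain the $k\le C/\delta$ bins inside $J_0$. Let $N_l^\pm$ count the undiscarded indices of $A_\pm$ with residual in bin $l$. By (A3), for small $c_0$,

$$\sum_{l<k}\min(N_l^+,N_{l+1}^-)\ge c_1nf_0|J_0|/2-2\eta n-c_0^2n/c_1^2\ge cn.$$

Hence $\sum_{l<k}N_l^+N_{l+1}^-\ge c^2n^2/k\ge c'n^2\delta$. Each pair $(i,j)$ counted here satisfies $0<e_j-e_i<2c_1\delta<w_i-w_j$, so its order is strictly reversed in $e+w$.

Let $\phi_0=\min\phi'$. The function

$$D(e)-\frac{\phi_0}{2(n+1)}\sum_{i<j}|e_i-e_j|$$

is a dispersion with non-decreasing scores, and so is convex. Each reversed pair therefore increases the slope of $t\mapsto D(e+tw)$ on $(0,1)$ by at least $2\phi_0c_1\delta/(n+1)$. The total increase is at least a constant times $n\delta^2=\|w\|^2$. Decrease $c_0$ if necessary. ∎

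### A.2 Proof of (A2) under (E1)

The assumptions on $g$ give, for $|y|\le1$,

$$|G(x+y)-G(x'+y)|+|\psi(x)-\psi(x')|\le C|G(x)-G(x')|.\tag{A5}$$

The function $G$ is Lipschitz, and $\Pr\{G(\varepsilon_1)\in J\}\le|J|$ for every interval $J$. Since $\psi'/g=\phi'(F)f/g$ is bounded and uniformly continuous, we also have, uniformly in $x$,

$$\sup_{|y|\le r}|\psi'(x+y)-\psi'(x)|\le o(1)g(x).\tag{A6}$$

For a second error vector $\tilde\varepsilon$, the analogues of $\hat u,\hat e,\hat z,\zeta,T$ are written $\tilde u,\tilde e,\tilde z,\tilde\zeta,\tilde T$. With $w=\hat u-\tilde u$, (A1) gives

$$\langle\tilde z,w\rangle\le0\le\langle\hat z,w\rangle.\tag{A7}$$

LEMMA A.4 *Let $\ell=h^{1/2}\rho_0=h^{1/4}n^{-1/2}$. On an event $\Omega_2\subset\Omega_1$ of probability tending to one, every interval $J$ satisfies*

$$\#\{i:G(\hat e_i)\in J\}\le Cn(|J|+\ell).$$

*Proof.* With probability tending to one, all the points $G(\hat e_i)$ lie in $[-n,n)$. Consider the dyadic subintervals of this range with lengths in $[\ell,1]$. There are at most $4n^2$ of them. Call such an interval $J$ *crowded* if it contains more than $Kn|J|$ points, where the constant $K\ge2$ is chosen below. It suffices to show that, with probability tending to one, none is crowded.

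A longest crowded interval $J$ has $|J|<1$, and no dyadic interval of length $2|J|$ is crowded. Consequently,

$$\#\{i:G(\hat e_i)\in J'\}\le Kn(|J'|+4|J|)\quad\text{for all intervals }J'.\tag{A8}$$

Let $E_J$ be the event that $\Omega_1$ and (A8) hold and $J$ is crowded. Put $k=\lceil3\log n\rceil$. For an index set $I$ of size $k$, let

$$E_{J,I}=E_J\cap\{G(\hat e_i)\in J\text{ for all }i\in I\}.$$

We claim that if $\varepsilon,\tilde\varepsilon\in E_{J,I}$ agree outside $I$, then $\|w\|_\infty\le|J|$. Suppose not. Then $\rho_0\le\|w\|\le n^{1/2}$. By (A7), some ranking $\tilde R$ of $\tilde e$ has $\langle a_{\tilde R},w\rangle\le0$. The vector $\hat e+w=\varepsilon-\tilde u$ agrees with $\tilde e$ outside $I$. Rank it by $R^*$, breaking ties according to $\tilde R$. Lemma A.3 and (A7) yield

$$c_0\|w\|^2\le\langle a_{R^*}-\hat z,w\rangle\le\|a_{R^*}-a_{\tilde R}\|_1\|w\|_\infty.\tag{A9}$$

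A pair ordered differently by $R^*$ and $\tilde R$ has a member $i\in I$. Its other member $j$ either belongs to $I$ or has $\tilde e_j$ weakly between $\tilde e_i$ and $\hat e_i+w_i$. In both cases $G(\tilde e_j)$ lies within $C\|w\|_\infty$ of $J$. By (A8) for $\tilde\varepsilon$, there are at most $CKkn\|w\|_\infty$ such pairs.

The two rankings are joined by one adjacent transposition for each such pair, and each transposition changes the score vector by at most $C/n$ in $\ell_1$ norm. Thus (A9) gives

$$c_0\|w\|^2\le CKk\|w\|_\infty^2\le CKkh\|w\|^2.$$

This is impossible because $kh\to0$, which proves the claim.

For $i\in I$, both $G(\hat e_i)$ and $G(\tilde e_i)$ lie in $J$. The claim and (A5) therefore give

$$|G(\varepsilon_i)-G(\tilde\varepsilon_i)|\le|G(\hat e_i+\hat u_i)-G(\tilde e_i+\hat u_i)|+C|w_i|\le C_1|J|,$$

where $C_1\ge1$ does not depend on $K$. Given the errors outside $I$, the event $E_{J,I}$ thus confines each $G(\varepsilon_i)$, $i\in I$, to an interval of length $C_1|J|$. By independence, $\Pr(E_{J,I})\le(C_1|J|)^k$.

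Let $N=\lceil Kn|J|\rceil$. Then $N\ge n^{1/4}\ge2k$, and on $E_J$ at least $\binom Nk$ of the events $E_{J,I}$ occur. Hence

$$\Pr(E_J)\le\binom nk\binom Nk^{-1}(C_1|J|)^k\le(2C_1/K)^k.$$

For $K=2eC_1$ this is at most $n^{-3}$. A union bound over $J$ completes the proof. ∎

LEMMA A.5 *Let $\varepsilon,\tilde\varepsilon\in\Omega_2$ and $t=1+\|G(\varepsilon)-G(\tilde\varepsilon)\|$. Uniformly over such pairs and over unit $v\in\mathcal W$,*

$$\|\hat u-\tilde u\|\le Ct,\qquad|T(v)-\tilde T(v)|\le o(1)t.$$

*Proof.* Put $\rho=t+\|w\|$, and let $R,\tilde R$ be rankings of $\hat e,\tilde e$. By (A5), $\|G(\hat e)-G(\tilde e)\|\le C\rho$. Apply Lemma A.4 to the points $G(\tilde e_j)$ with ranks between $R_i$ and $\tilde R_i$. This gives

$$|R_i-\tilde R_i|/n\le C\{|G(\tilde e_i)-G(\hat e_i)|+|G(\hat e_{(R_i)})-G(\tilde e_{(R_i)})|+\ell\}.$$

Sorting two vectors does not increase their Euclidean distance, and $n^{1/2}\ell\le1$. Therefore

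$$\|R-\tilde R\|/n\le C\rho,\qquad\|a_{\tilde R}-a_R\|\le C\rho,\qquad\|\tilde\zeta-\zeta\|\le C\rho.\tag{A10}$$

We treat in turn the three terms in the identity

$$a_{\tilde R}-a_R=\{\psi(\tilde e)-\psi(\hat e)\}+(\tilde\zeta-\zeta)_{\tilde R}+(\zeta_{\tilde R}-\zeta_R).\tag{A11}$$

By (A5) and (A10), all three have norm at most $C\rho$.

Split the first term at $\psi(\varepsilon-\tilde u)$ and apply (A6) to both parts. Up to a vector of norm $o(1)\rho$, the term equals $\psi(\tilde\varepsilon)-\psi(\varepsilon)+\tau^{-1}w+\Xi w$. By Lemma A.2, both $\Xi w$ and the second term of (A11) have inner product $o(1)\rho$ with $v$.

For the third term, let $t_l$ be the left endpoint of $\Gamma_l$, and let $k_l=\#\{i:\hat e_i<t_l\}$. Put

$$\zeta_k^\circ=\phi\{k_l/(n+1)\}-\psi(t_l)\quad\text{when }\hat e_{(k)}\in\Gamma_l,$$

and extend this sequence as a constant at both ends. By (A3), $|k_l/(n+1)-F(t_l)|\le C\eta$. Let $\omega_{\phi'}$ be the modulus of continuity of $\phi'$. Comparing increments across each cell gives

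$$\mathrm{TV}(\zeta^\circ)\le\sum_l\Big\{C\Big|\frac{N_l}{n+1}-\mu_l\Big|+\mu_l\,\omega_{\phi'}(C\eta)\Big\}\le\nu$$

for some $\nu=o(1)$. In a light cell, $|\zeta_k-\zeta_k^\circ|\le C\theta$.

Apply the weak-type Hardy–Littlewood inequality to the increments of $\zeta^\circ$. It shows that all but $C\nu^{1/2}n$ ranks $k$ satisfy $|\zeta^\circ_j-\zeta^\circ_k|\le\nu^{1/2}|j-k|/n$ for every $j$. Since $R$ and $\tilde R$ are permutations, all but $(8\eta+C\nu^{1/2})n$ indices $i$ satisfy

$$|\zeta_{\tilde R_i}-\zeta_{R_i}|\le\nu^{1/2}|\tilde R_i-R_i|/n+C\theta.$$

These indices contribute $o(1)\rho$ to $\langle v,\zeta_{\tilde R}-\zeta_R\rangle$, by (A10). The exceptional indices also contribute $o(1)\rho$, by (3) and the bound $\|\zeta_{\tilde R}-\zeta_R\|\le C\rho$.

Taking convex combinations over the rankings, we obtain

$$\langle v,\tilde z-\hat z\rangle=\langle v,\psi(\tilde\varepsilon)-\psi(\varepsilon)\rangle+\tau^{-1}\langle v,w\rangle+o(1)\rho.$$

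This says that $|\tilde T(v)-T(v)|\le o(1)\rho$. If $w\neq0$, take $v=w/\|w\|$ and use (A7) to get $\tau^{-1}\|w\|\le Ct+o(1)\rho$. Thus $\rho\le Ct$, and both assertions follow. ∎

Now realize each $G(\varepsilon_i)$ as a Lipschitz function of $Z_i$, where $Z$ is standard normal in $\mathbb R^n$. Reflecting all errors about their centre of symmetry changes the signs of $\hat u$, $\hat z$ and $\psi(\varepsilon)$. Hence $\hat u_i$ and $T(v)$ are symmetrically distributed about zero.

Let $Y$ be one of these statistics. Both events $\Omega_2\cap\{\pm Y\le0\}$ have probability at least $1/3$. By Lemma A.5, $|Y-\tilde Y|\le L(1+\|Z-\tilde Z\|)$ on $\Omega_2$, where $L=Ch^{1/2}$ for $\hat u_i$ and $L=o(1)$ for $T(v)$. By (I1),

$$\Pr\{\Omega_2,\ |Y|>L(2+x)\}\le2e^{-x^2/2}.$$

Union bounds give $\|\hat u\|_\infty=O_p\{(h\log n)^{1/2}\}=o_p(r)$ and the second part of (A2).

### A.3 Proof of (A2) under (E2)

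Put $B=(\sum_i|\hat u_i|^{2+2\alpha})^{1/2}$, so that $B\le\|\hat u\|_\infty^\alpha\|\hat u\|$. For any ranking $R$ of $\hat e$,

$$a_R-\psi(\varepsilon)+\tau^{-1}\hat u=\zeta_R+\{\psi(\varepsilon-\hat u)-\psi(\varepsilon)+\psi'(\varepsilon)\hat u\}-\Xi\hat u.\tag{A12}$$

The vector in braces has norm at most $CB$, since $\psi'$ is Hölder continuous of order $\alpha$. We first show that

$$\|\zeta\|=O_p\{1+n^{-1/2}s\log n+(h\log n)^{1/2}\|\hat u\|+B\}.\tag{A13}$$

Let $F_u$ be the empirical distribution function of $\varepsilon-u$, and let $\|\cdot\|_F$ be the norm of $L^2(dF)$. The computing formula for the Cramér–von Mises statistic gives $\|\zeta\|\le C+Cn^{1/2}\|F_{\hat u}-F\|_F$. Also $n^{1/2}\|F_0-F\|_F=O_p(1)$.

For fixed $u\in\mathcal K$, put $\xi_i(x)=1(\varepsilon_i-u_i\le x)-1(\varepsilon_i\le x)$. Since $\sum_iu_i=0$,

$$\Big|\sum_iE\xi_i(x)\Big|\le C\sum_i|u_i|^{1+\alpha}\le C\Big(n\sum_i|u_i|^{2+2\alpha}\Big)^{1/2}.$$

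Both $\int|\xi_i|\,dF$ and $E|\xi_i(x)|$ are at most $C|u_i|$. By the Cauchy–Schwarz inequality, $E(\int\chi\xi_i\,dF)^2\le Cu_i^2$ when $\|\chi\|_F\le1$. Thus (I2) applies to $\xi_i-E\xi_i$ with $\sigma\le C\|u\|$.

Use (I2) with $x=2s\log(3n)$ on an $n^{-1}$-net of $\mathcal K$ in the supremum norm, of size at most $(3n)^s$. Moving to the nearest net point changes $F_u$ by at most $Cn^{-1/2}$ in $\|\cdot\|_F$. Since $s/n\le h$, this proves (A13).

By (A12) and Lemma A.2, on $\Omega_1$ every unit $v\in\mathcal W$ satisfies

$$|T(v)|\le o(1)(1+\|\zeta\|)+CB+\|P\Xi v\|\,\|\hat u\|.\tag{A14}$$

Let $u^0=\tau P\psi(\varepsilon)$ and $\Delta=\|\hat u-u^0\|$. Then $\|u^0\|=O_p(s^{1/2})$, and Hoeffding's inequality gives $\|u^0\|_\infty=O_p\{(h\log n)^{1/2}\}$. Hence $u^0\in\mathcal K$ with probability tending to one. In that case, if $\Delta>0$, (A1) gives $\tau^{-1}\Delta\le T\{(\hat u-u^0)/\Delta\}$. From (A13), (A14) and (I3),

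$$\Delta=O_p\{B+(h\log n)^{1/2}\|\hat u\|\}+o_p(1+n^{-1/2}s\log n).\tag{A15}$$

So far we have not used the growth condition in (E2). It implies $sh\log^2n\to0$, and hence $n^{-1/2}s\log n\to0$. Since $B\le r^\alpha\|\hat u\|$, (A15) first gives $\|\hat u\|=O_p(s^{1/2})$. Next, the bound $\|\hat u\|_\infty\le\|u^0\|_\infty+h^{1/2}\Delta$ gives

$$B=O_p\{s^{1/2}(h\log n)^{\alpha/2}\}(1+\Delta)=o_p(1+\Delta).$$

By (A15) and (A13), it follows that $\Delta=o_p(1)$, $B=o_p(1)$, $\|\zeta\|=O_p(1)$ and $\|\hat u\|_\infty=o_p(r)$.

Finally, $E\|P\Xi v\|^2\le Ch$, and changing $\varepsilon_i$ changes $\|P\Xi v\|$ by at most $Ch^{1/2}|v_i|$. The bounded differences inequality gives $\max_{v\in\mathcal N}\|P\Xi v\|=O_p[\{h\log(2|\mathcal N|)\}^{1/2}]$. Because $sh\to0$, (A14) yields (A2).

### A.4 Completion of the proof

By (A2), the constraint $\|u\|_\infty\le r$ is inactive with probability tending to one. Then $\hat z\perp V$, and $\hat u$ minimizes $D(\varepsilon-u)$ over $V$.

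The minimizers over $V$ are exactly the vectors $u=X(\hat\beta-\beta_0)$ with $\hat\beta$ an oracle estimator. Each satisfies $D(\varepsilon-u)=D(\hat e)$ and $\langle\hat z,u-\hat u\rangle=0$, so $\hat z\in\partial D(\varepsilon-u)$. Lemma A.3 then forces $\|u-\hat u\|<\rho_0$. Thus, uniformly over these $u$ and over unit $v\in V$,

$$\langle v,u\rangle=\tau\langle v,\psi(\varepsilon)\rangle+\tau T(v)+O(\rho_0).\tag{A16}$$

To prove part (a), take $\mathcal N$ in (A2) to be a $1/2$-net of the unit sphere of $V$ with at most $5^s$ points. This gives $\|u-\tau P\psi(\varepsilon)\|=o_p(s^{1/2})$, and so $\|u\|=O_p(s^{1/2})$. The standardized contrast equals $\langle v,u\rangle$, where $v$ is the unit vector in the direction $X_S(X_S'X_S)^{-1}c_n$. Since $T(v)=o_p(1)$ and $\|v\|_\infty\le h^{1/2}\to0$, the Lindeberg theorem and (A16) give the stated limit.

We turn to part (b). For $j\in S$, let $v_j$ be the vector just described for the $j$th coordinate. For $j\notin S$, let $v_j$ be the unit vector in the direction $(I-P)X_j$, omitting $j$ if this vector vanishes. All the $v_j$ lie in $\mathcal W$.

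Let $t\to\infty$ with $t\ge(1+\vartheta)\kappa(2\log d)^{1/2}$. Put $L=\log(2d)+x$, where $x\to\infty$ and $x=o\{\min(t^2,n)\}$. Clip $v_j$ at $\pm(nL)^{-1/4}$. By (3), the part removed has norm $o(1)$. Apply Bernstein's inequality to the clipped vector and Hoeffding's inequality to the part removed. With probability tending to one,

$$\max_j|\langle v_j,\psi(\varepsilon)\rangle|\le\{\kappa+o(1)\}(2L)^{1/2}\le t/(1+\vartheta)+o(t).$$

By (A2), $\max_j|T(v_j)|=o_p(t)$. For $j\notin S$ we have $|\langle X_j,\hat z\rangle|\le n^{1/2}|\langle v_j,\psi(\varepsilon)\rangle+T(v_j)|$. Together with (A16), these bounds give a fixed $\vartheta'>0$ such that, with probability tending to one, all oracle estimators satisfy

$$\max_j|\langle X_j,\hat z\rangle|\le(1-\vartheta')n^{1/2}t,\qquad|\hat\beta_j-\beta_{0j}|\le(1-\vartheta')\tau\sigma_jn^{-1/2}t\quad(j\in S).\tag{A17}$$

Take $t=n^{1/2}\lambda$. For $j\in S$, $\hat\beta_j$ then has the correct sign and $|\hat\beta_j|>\gamma\lambda$, so its penalty is locally constant. For sufficiently small $\delta$, the subgradient inequality gives

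$$Q_n(\hat\beta+\delta)-Q_n(\hat\beta)\ge n\sum_{j\notin S}\{p_\lambda(|\delta_j|)-(1-\vartheta')\lambda|\delta_j|\}\ge0.\qquad∎$$

## Appendix B: Proof of Theorem 2.2

Here $f=-F\log F$, so $\kappa^2=1/12$, $\tau^{-1}=-\int_0^1u\log u\,du=1/4$, and

$$E\psi(\varepsilon_1)\psi'(\varepsilon_1)=-\int_0^1(u-\tfrac12)u\log u\,du=-\tfrac1{72}.$$

Take $g(x)=\min(1,e^{-x})$. Then $g\ge f$, $\log g$ is Lipschitz and $f/g$ is uniformly continuous. Let $\Phi$ be the standard normal distribution function. The derivative of $G\circ F^{-1}\circ\Phi$ takes the values $g(x)\Phi'[\Phi^{-1}\{F(x)\}]/f(x)$. These are bounded for $x\ge0$ because $g/f\le e$ there. They are bounded for $x<0$ because $\Phi'\{\Phi^{-1}(u)\}\le Cu(-\log u)^{1/2}$ for $u\le1/e$.

Let $N=n/2$. By the Erdős–Turán construction [23], $\{1,\dots,\lfloor N/4\rfloor\}$ contains a set of size $\{1/4-o(1)\}n^{1/2}$ whose sums $k+k'$, $k\le k'$, are all distinct. Choose $s-1$ of its elements. Let $X_1$ equal $1$ on the first $N$ rows and $-1$ on the rest. For each chosen $k$, add a column equal to $2\cos(2\pi ki/N)$ for $i\le N$ and to zero otherwise.

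Then $X'X=nI$ and $h\le4s/n$. The pairwise sums are distinct modulo $N$, so

$$\sum_{j=1}^N\Big|\sum_kb_k\exp(2\pi\mathrm ikj/N)\Big|^4\le2N\|b\|^4.$$

Hence $\|w\|_4^4\le C\|w\|^4/n$ on $V=\mathcal W_1$, and (ii) holds. For $v=n^{-1/2}X_1$,

$$\sum_iv_iP_{ii}=(s-1)n^{-1/2}\to c.$$

Formulas (A12)–(A15) apply with $\alpha=1$. As before, (A15) gives $\|\hat u\|=O_p(s^{1/2})$. Therefore $B\le Cn^{-1/2}\|\hat u\|^2=O_p(1)$, and both $\Delta$ and $\|\zeta\|$ are $O_p(\log n)$. It follows that $\|\hat u\|_\infty=O_p(h^{1/2}\log n)=o_p(r)$, so (A16) holds. We compute the limit of $T(v)$ from the three terms of (A12).

In this example $\eta$ is bounded by a negative power of $n$. The last assertion of Lemma A.2 therefore gives $\langle v,\zeta_R\rangle=o_p(1)$, uniformly in $R$.

Since $f''$ is bounded, the term in braces contributes

$$\tfrac12\sum_iv_if'(\varepsilon_i)\hat u_i^2+O(n^{-1/2}\|\hat u\|_\infty\|\hat u\|^2).$$

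We have $Ef'(\varepsilon_1)=0$ and $n^{-1/2}\|\hat u\|^2=O_p(1)$. By (I3) with $\xi_i=n^{1/2}v_if'(\varepsilon_i)$, this contribution is $o_p(1)$.

Finally,

$$\langle v,\Xi\hat u\rangle=\tau\sum_{i,j}v_i\Xi_{ii}P_{ij}\psi(\varepsilon_j)+O_p(h^{1/2}\Delta).$$

The first term on the right has variance at most $Cn^{-1}\sum_{i,j}P_{ij}^2=Cs/n$. Its mean is $-(\tau/72)\sum_iv_iP_{ii}$, which tends to $-c/18$. Thus $T(v)\to_pc/18$. By (A16), the limit law is normal with mean $\tau c/18=2c/9$ and variance $\kappa^2\tau^2=4/3$. ∎

## Appendix C: Proof of Theorem 3.1

We begin with Maurey's sampling argument, used for restricted eigenvalues in [24]. Given $\delta\ne0$, draw a random vector that equals $\|\delta\|_1\operatorname{sgn}(\delta_j)$ times the $j$th coordinate vector with probability $|\delta_j|/\|\delta\|_1$. Let $\delta^*$ be the mean of $m$ independent copies. Then $E\delta^*=\delta$ and $E\|X(\delta^*-\delta)\|^2\le n\|\delta\|_1^2/m$. Consequently,

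$$\|X\delta\|^2\ge c_*n\|\delta\|^2-n\|\delta\|_1^2/m.$$

Since $m/s\to\infty$, for each fixed $K$ and large $n$ the inequality $\|\delta\|_1\le Ks^{1/2}\|\delta\|$ implies

$$\|X\delta\|^2\ge c_*n\|\delta\|^2/2,\qquad\operatorname{dist}(X\delta,\mathcal W_m)\le c_0\|X\delta\|.\tag{C1}$$

Let $\hat\beta$ be the oracle estimator corresponding to $\hat u$. Put $\epsilon_0=2\kappa/C_0$, with $C_0$ so large that $\epsilon_0\le1/4$. Apply (A17) with $t=\epsilon_0n^{1/2}\lambda$, noting that $\sigma_j^2\le1/c_*$. For large $C_0$, with probability tending to one, $\Omega_1$ holds and

$$\hat z\perp V,\qquad\max_j|\langle X_j,\hat z\rangle|\le\epsilon_0n\lambda,\qquad\min_{j\in S}|\hat\beta_j|\ge C_0\lambda/2.$$

We work on this event. Define

$$\delta^k=\beta^{[k]}-\hat\beta,\qquad S_k=\{j\in S:\lambda_j^{[k]}>0\},\qquad N_k=\{j\notin S:\lambda_j^{[k]}<\lambda/2\},$$

and put $M_k=\lambda(|S_k|^{1/2}+\epsilon_0|N_k|^{1/2})$. Initially $N_0=\emptyset$ and $M_0=\lambda s^{1/2}$.

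Write $\delta=\delta^{k+1}$ and $w=-X\delta$. The optimality condition for (4) supplies $z\in\partial D(\hat e+w)$ with

$$0\le n^{-1}\langle z-\hat z,w\rangle\le\lambda\|\delta_{S_k}\|_1+\epsilon_0\lambda\|\delta_{N_k}\|_1-\tfrac\lambda4\|\delta_{(S\cup N_k)^c}\|_1.\tag{C2}$$

Suppose that $M_k\le\lambda s^{1/2}$ and that $|N_k|\le K's$ for a fixed $K'$. By (C2), $\|\delta\|_1\le5\{(1+K')s\}^{1/2}\|\delta\|$, so (C1) applies. The right side of (C2) is at most $M_k\|\delta\|$. Since $\lambda s^{1/2}\to0$, Lemma A.3 gives

$$\|\delta^{k+1}\|\le C_2\max(M_k,n^{-1/2}\rho_0),\tag{C3}$$

where $C_2$ depends on neither $K'$ nor $C_0$.

Choose $b>0$ with $q(b)\ge1/2$. If $j\in N_k$, then $|\delta_j^k|>b\lambda$. If $j\in S_k$, then $|\delta_j^k|\ge(C_0/2-\gamma)\lambda$. Hence, for large $C_0$,

$$|N_k|\le\frac{\|\delta^k\|^2}{b^2\lambda^2},\qquad M_k\le\Big(\frac1{C_0/2-\gamma}+\frac{\epsilon_0}b\Big)\|\delta^k\|\le\frac{\|\delta^k\|}{2C_2}.$$

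Take $K'=C_2^2/b^2$, and note that $n^{-1/2}\rho_0=o(\lambda)$. By induction, the hypotheses of (C3) hold at every step, and

$$\|\delta^k\|\le C_2\max(2^{1-k}\lambda s^{1/2},\ n^{-1/2}\rho_0)\qquad(k\ge1).$$

For $k\ge C+\frac12\log_2s$, this bound is less than $b\lambda$. Taking $C_0/2-\gamma\ge b$, we then have $S_k=N_k=\emptyset$, and (C2) forces $\beta^{[k+1]}$ to vanish outside $S$. The weights in (4) vanish on $S$, so $\beta^{[k+1]}$ is an oracle estimator. ∎
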